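# Representing Haar Measure using Stochastic Compositions of Augmentations

Claude

*Autonomous unpublished manuscript*

## Abstract

The SCALE algorithm of Chatzipantazis et al. (2023) learns an augmentation distribution by composing independent random transformations with uniformly distributed parameters. The accompanying guarantee of an invariant classifier assumes that the Haar distribution of the symmetry group is available to the learner. We show that the Haar distribution of a compact matrix group is such a composition *if and only if its identity component is abelian*. In particular, no finite composition of rotations through uniformly distributed angles is a uniform rotation of space, whatever the axes, ranges and probabilities. The obstruction is much more general: no semialgebraic function of finitely many uniform angles is uniform on any open part of a sphere of dimension at least two. We also determine how far the angle densities must depart from uniform. For compositions of planar rotations, the least trigonometric degree that gives Haar measure on $SO(d)$ is $d-2$ for odd $d$ and $d-3$ for even $d$. For $U(d)$ the corresponding degree is $d-1$.

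## 1 Introduction

Averaging a predictor over a compact group makes it invariant, and data augmentation can be understood as an approximation to this average (Chen et al., 2020). When the group is unknown, one can learn the augmentation distribution from a parametric family (Benton et al., 2020). The symmetries that can be learned exactly then depend on the family.

Chatzipantazis et al. (2023) formulate this problem as *Transformed Risk Minimization* (TRM) over a family $\Omega$ of distributions. Their Corollary 4.3(2) gives a $G$-invariant optimal classifier, assuming among other things that the Haar distribution of $G$ lies in $\Omega$. Their algorithm, SCALE, takes $\Omega$ to consist of compositions of simple random blocks. For rotations of the plane, a single block meets the assumption.

Our goal is to find all groups for which the assumption can be met. For rotations of space, three uniform Euler angles give the wrong distribution, but SCALE has much more freedom:

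1. It may use any number of blocks, about any axes.
2. Each block has an adjustable range and an adjustable probability of being applied.
3. Continuous blocks may be interleaved with arbitrary discrete ones.

Such compositions can have full support, can match any finite number of Haar moments, and can approach Haar measure superexponentially fast. An obstruction therefore has to come from elsewhere. We find one by continuing probabilities into the complex plane, and a second in the prime denominators of moments. Our contributions are the following.

1. We classify the compact groups whose Haar distribution SCALE can represent (Theorem 3.1). This follows from a local impossibility theorem for all semialgebraic samplers driven by uniform angles (Theorem 3.2).
2. We derive consequences for TRM. In dimension at least three, test-time augmentation with SCALE rotations fails to symmetrize even a single ReLU unit, for all but finitely many biases (Corollary 4.1).
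3. We find the least trigonometric degree of angle densities that permits exact sampling on $SO(d)$ and $U(d)$ (Theorem 5.1). The degree in the classical construction of Hurwitz (1897) is optimal for odd $d$, and can be lowered by exactly one for even $d$.

## 2 Stochastic Compositions

### 2.1 Preliminaries on SCALE

Transformations are elements of $GL_d(\mathbb R)$, with affine maps written in homogeneous coordinates. We write $Q_1*Q_2$ for the law of $g_1g_2$ with independent $g_i\sim Q_i$. For a compact group $G$, we write $U_G$ for its Haar probability measure and $G^0$ for its identity component.

**Definition 2.1 (SCALE laws).** A *block* is a law $(1-q)\delta_{\mathrm{Id}}+qU$ with $q\in[0,1]$. Here $U$ is either uniform on a finite set containing $\mathrm{Id}$, or the law of $e^{aJ}$ with $a$ uniform on $[-\alpha,\alpha]$. In the second case the block is one of:

- a *rotation*, where $J$ is diagonalizable over $\mathbb C$ with eigenvalues in $i\mathbb Z$;
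- a *scaling*, where $J$ is diagonalizable with eigenvalues in $\mathbb Z$;
- a *shear*, where $J$ is nilpotent.

A *SCALE law* is a finite convolution of blocks. It is *shear-free* if it can be written without shears.

This covers the blocks of Chatzipantazis et al. (2023), with crops viewed as shifts. Rotation blocks are periodic in their angle. In two and three dimensions this is no restriction. In higher dimensions it excludes flows that turn two planes at incommensurable speeds, which we do not treat.

### 2.2 From blocks to angular measures

Let $\mathbb T\subset\mathbb C$ be the unit circle. Equip $\mathbb B=\mathbb T^k\times(0,\infty)^l$ with the measure $\lambda$ that is $d\theta$ on each circle and $dr/r$ on each half-line. Call a real function *simple* if it is semialgebraic and takes finitely many values. Arbitrary real coefficients are allowed throughout.

**Definition 2.2 (Angular measures).** An *angular measure* on $\mathbb R^n$ is a finite sum of signed measures $F_*(w\lambda)$. In each term, $F:\mathbb B\to\mathbb R^n$ is semialgebraic and $w$ is simple with compact support. The space $\mathbb B$ may differ between terms.

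**Lemma 2.3 (SCALE laws are angular).**

1. A SCALE law supported in a compact group is shear-free.
2. Finite mixtures of shear-free SCALE laws are angular, as are their images under semialgebraic maps.

The class of angular measures is far larger than SCALE. The map $F$ can be any ReLU network applied to the sines and cosines of the angles, so later transformations may depend on earlier ones.

The class also allows piecewise polynomial angle densities, such as learned histograms or splines. Indeed, on a short arc, $(a-a_0)^j$ is the measure of the set where $j$ auxiliary angles all lie between $a_0$ and $a$.

## 3 The Symmetries that SCALE Can Represent

### 3.1 Classification

**Theorem 3.1 (Representable groups).** For a compact subgroup $G\subset GL_d(\mathbb R)$, the following are equivalent:

1. $U_G$ is a SCALE law.
2. $U_G$ is a finite mixture of SCALE laws.
3. $G^0$ is abelian.

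When they hold, $\dim G+1$ blocks suffice.

The difficult implication comes from a local statement. We write $[H,H]$ for the commutator subgroup of $H$.

**Theorem 3.2 (No nonabelian symmetry, even locally).** Let $H\subset GL_n(\mathbb R)$ be a compact connected group, and let $\sigma$ be an $H$-invariant probability measure on $\mathbb R^n$. If an angular measure agrees with $\sigma$ on an open set $O$, then $\sigma$-almost every point of $O$ is fixed by $[H,H]$.

For example, let $g$ have a shear-free SCALE law on $GL_d(\mathbb R)$ with $d\ge3$, and let $x\ne0$. Then the law of $gx$ is not rotation invariant. Moreover, the direction of $gx$ does not have a constant positive density on any open subset of the sphere.

### 3.2 Leveraging analytic continuation

By Archimedes' theorem, the area of a spherical cap is linear in its height. The next result shows that angular measures cannot behave in this way.

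**Theorem 3.3 (Logarithmic growth).** Let $\nu$ be an angular measure on $\mathbb R^n$, let $I$ be a bounded open interval, and let $\phi:\mathbb R^n\times I\to\mathbb R$ be simple. Suppose that
$$\int\phi(y,s)\,d\nu(y)=v(s)\qquad(s\in I),$$
where $v$ is holomorphic on the strip $I+i\mathbb R$. Then there are $a\in I$ and $K\in\mathbb N$ such that
$$|v(a+i\tau)|=O\big((\log\tau)^K\big)\qquad(\tau\to+\infty).$$
In particular, $v$ is not a nonconstant polynomial.

The proofs are in Appendices A.2 and A.3. They have four steps.

1. **Complexification.** We write the probability as an integral of $\bigwedge_j dz_j/z_j$ over a chain in $(\mathbb C^*)^K$.
2. **Transport.** We move this chain semialgebraically as $s$ travels up a strip. Stokes' theorem shows that the integral continues to equal $v(s)$.
3. **Growth.** The chain has bounded complexity and escapes at most polynomially fast. Its volume in logarithmic coordinates is therefore polylogarithmic.
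4. **Archimedes.** Every nonabelian compact connected Lie group receives a nontrivial homomorphism from $SU(2)$. Its orbits supply sets whose invariant measure is linear in $s$.

## 4 TRM under Nonabelian Invariance

Corollary 4.3(2) of Chatzipantazis et al. (2023) is a correct statement about a general family $\Omega$. Theorem 3.1 shows that SCALE cannot meet its hypothesis for $SO(3)$, or for any other compact group with nonabelian identity component.

The failure is visible on very simple predictors. At test time, SCALE replaces $h$ by $\bar h(x)=\mathbb E_{g\sim Q}\,h(gx)$. In the plane, one full-turn block makes $\bar h$ rotation invariant for every $h$.

**Corollary 4.1 (A single unit is not symmetrized).** Let $d\ge3$, and let $Q$ be a SCALE law supported in $O(d)$. Fix a unit vector $w$ and put $h_b(x)=\max\{\langle w,x\rangle-b,0\}$. Then $\bar h_b$ is constant on the unit sphere for only finitely many $b\in(-1,1)$.

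Chatzipantazis et al. also remark that their PAC-Bayes regularizer could be defined on transformations instead of on their parameters. With the Haar prior, such a regularizer has a positive floor.

**Corollary 4.2 (Lower bound).** Let $G$ be compact with $G^0$ nonabelian. Fix a finite list of rotation generators and finite sets for $G$. Let $Q_\theta$ be the resulting SCALE law, with parameters $q_i\in[0,1]$ and $\alpha_i\in[0,A_i]$. Then $\inf_\theta \mathrm{KL}(Q_\theta\|U_G)>0$.

The floor can be very low when there are many blocks, so our results concern exact invariance.

**Proposition 4.3 (Upper bound).** As $K\to\infty$, there are SCALE laws $Q_K$ on $SO(3)$ with $K$ blocks such that
$$\|dQ_K/dU_{SO(3)}-1\|_\infty\le K^{-(1/2-o(1))K}.$$
They match the Haar moments of all degrees up to $K/\log K$.

## 5 Exact Sampling with Trigonometric Blocks

Exact sampling becomes possible if the angle densities are allowed to be trigonometric polynomials. We now determine the degree that is needed.

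An *elementary rotation* with angle $a$ is defined as follows:

- In $SO(d)$, it is the rotation through $a$ in an arbitrary fixed two-dimensional plane.
- In $U(d)$, it is $e^{iaP}$, where $P$ is a fixed orthogonal projection of any rank.

A *block of degree $D$* is a mixture of a finitely supported law on the group and the law of an elementary rotation with a random angle. The angle density must be, on each of finitely many intervals, a trigonometric polynomial of degree at most $D$. Uniform angles have degree zero.

**Theorem 5.1 (Sharp degree threshold).** Let $G=SO(d)$ with $d\ge3$, or $G=U(d)$ with $d\ge2$. Then $U_G$ is a finite convolution of blocks of degree $D$ if and only if $D\ge D^*(G)$, where
$$D^*(SO(d))=\begin{cases}d-2,&d\text{ odd},\\ d-3,&d\text{ even},\end{cases}\qquad D^*(U(d))=d-1.$$

In every case, $D^*(G)$ is the largest exponent of the root system of $G$. The proof, in Appendix A.5, is arithmetic and does not use Theorem 3.3. Taking $d=3$ and $D=0$ gives a second, elementary proof that $U_{SO(3)}$ is not a SCALE law.

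The theorem also shows that exact samplers on smaller unitary groups cannot be combined into one on a larger group.

**Corollary 5.2 (Local gates).** Consider a finite circuit of fixed unitaries and independent Haar-random gates, where each random gate acts on a proper subset of the qubits. The resulting unitary is not Haar distributed, even up to a global phase.

## 6 Related Work

**Data augmentation.** Tahmasebi et al. (2026) show that, for a finite group and a sufficiently rich hypothesis space, exact invariance requires averaging over the entire group. Their obstruction concerns the support of the augmentation. Ours applies to laws with full support and smooth densities.

**Factorizations of Haar measure.** Hurwitz (1897) gave Euler-angle factorizations for the orthogonal and unitary groups; see Diaconis and Forrester (2017). The constructions in Theorem 5.1 are variants of these and of the subgroup algorithm (Diaconis and Shahshahani, 1987). The new part of that theorem is the matching lower bound for arbitrarily many blocks.

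Convolution square roots of Haar measure were studied by Diaconis and Shahshahani (1986). Exact factorizations on finite groups appear in Urban (2011) and Angel and Holroyd (2018).

Closest to our question, Scholin et al. (2026) study products of conjugated Hamiltonian evolutions. They prove exponential convergence to Haar measure for uniform parameters. Under further hypotheses, they obtain exact sampling at finite length from a nonuniform joint law. For periodic generators and a nonabelian group, Theorem 3.2 shows that uniform parameters never give exact sampling. We know of no earlier impossibility theorem covering arbitrarily many freely chosen rotation blocks.

**Periods and moments.** Continuing a volume function to complex parameters is the method behind the modern treatment of Newton's theorem on ovals (Arnold and Vasil'ev, 1989). Growth estimates for periods go back to Nilsson (1964) and Deligne (1970). Duistermaat and van der Kallen (1998) study constant terms of Laurent polynomials by continuing a torus integral to infinity. Theorem 3.3 adapts these ideas to semialgebraic domains.

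Prime denominators have been used in polynomial moment problems (Françoise et al., 2011). Proposition 4.3 borrows from Bannai et al. (2022) the idea of cancelling representations with zeros of spherical functions.

## 7 Conclusion

SCALE can represent the Haar distribution of a compact group exactly when the continuous part of that group is a torus. For orthogonal and unitary groups, trigonometric angle densities remove the obstruction at a sharp degree.

Two questions remain open. We do not know whether Theorem 3.1 extends to rotations with incommensurable speeds. We also do not know whether shears, which leave every compact group, can give an augmented point an $SO(3)$-invariant law.

## A Appendix

### A.1 Preliminaries

We use the following published results.

**(F1) Semialgebraic geometry** (Bochnak et al., 1998). Compact semialgebraic sets can be triangulated compatibly with finitely many semialgebraic subsets. The fibers of a semialgebraic map have boundedly many connected components. A semialgebraic function on a ray grows at most polynomially.

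We also use Hardt's theorem. Given finitely many semialgebraic subsets of $\mathbb B\times I$, there is an open subinterval over which a fiber-preserving semialgebraic homeomorphism turns all of them into products.

**(F2) Semialgebraic isotopy** (Coste and Shiota, 1995; also Shiota, 1997, §II.6). Let $Y$ be a semialgebraic manifold with a finite semialgebraic Whitney stratification. Let $f:Y\to\mathbb R^m$ be a proper smooth semialgebraic map that is a submersion on every stratum. Then there is a semialgebraic homeomorphism $Y\cong f^{-1}(0)\times\mathbb R^m$ over $\mathbb R^m$ that carries each stratum to a product.

**(F3) Stokes' theorem** (Hardt et al., 2011; Ohmoto and Shiota, 2017). Let $\gamma$ be a continuous semialgebraic map from a compact oriented polytope to Euclidean space. Pullbacks by $\gamma$ of smooth forms are defined almost everywhere, are absolutely integrable, and satisfy Stokes' formula.

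If the image of $\gamma$ lies in a complex algebraic set of dimension less than $m$, then every holomorphic $m$-form pulls back to zero almost everywhere. To see this, stratify that set by complex manifolds.

**(F4) Polynomial approximation.** Complex polynomials are uniformly dense in the continuous functions on a Jordan arc. This is a special case of Mergelyan's theorem.

**(F5) Parametric integrals** (Comte et al., 2000). An absolutely convergent integral of a semialgebraic function, viewed as a function of its parameters, is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. In particular, the set where two such functions of one variable agree is finite or contains an interval.

### A.2 Proof of logarithmic growth (Theorem 3.3)

Write $K=k+l$. Adding a dummy angle if necessary, we assume $K\ge1$. For a set $A$ in a product with the $s$-line, $A_s$ denotes its slice at $s$.

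**Lemma A.1.** Let $A\subset C\times I$ be semialgebraic, where $C\subset\mathbb B$ is compact. There are a nonempty open interval $I'\subset I$ and a function $W$ on $\mathcal U=I'+i\mathbb R$, integrable on segments, with the following properties.

- (a) $W(s)=\lambda(A_s)$ for $s\in I'$.
- (b) $\oint_{\partial R}\varphi(s)W(s)\,ds=0$ for every closed rectangle $R\subset\mathcal U$ and every polynomial $\varphi$.
- (c) $W(a+i\tau)=O((\log\tau)^K)$ as $\tau\to+\infty$, for each $a\in I'$.

*Proof.* **Step 1 (Complexification).** Regard $\mathbb B$ as a subset of $X=(\mathbb C^*)^K$. The holomorphic form
$$\omega=i^{-k}\,\frac{dz_1}{z_1}\wedge\dots\wedge\frac{dz_K}{z_K}$$
restricts to $\lambda$ on $\mathbb B$, and we orient $\mathbb B$ accordingly.

The set $A$ is defined by sign conditions on finitely many real polynomials. Since $\bar z=z^{-1}$ on $\mathbb T$, each of them agrees on $\mathbb B\times\mathbb R$ with an element of $\mathbb C[z_1^{\pm1},\dots,z_K^{\pm1},s]$. Let $P$ be the product of the nonzero ones, and put
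$$\mathcal D=\{P=0\}\subset X\times\mathbb C.$$
The indicator of $A$ is locally constant on $(\mathbb B\times\mathbb R)\setminus\mathcal D$. After shrinking $I$, we have $P(\cdot,s)\not\equiv0$ for all $s\in I$. For such $s$, the set $\mathcal D_s$ has complex dimension less than $K$, and $\lambda(\mathcal D_s\cap\mathbb B)=0$.

**Step 2 (Two isotopies).** Choose a finite Whitney stratification of $(\mathbb P^1)^K\times\mathbb C$ by smooth complex algebraic strata, such that $X\times\mathbb C$ and $\mathcal D$ are unions of strata (Whitney, 1965). The projection to $\mathbb C$ has finitely many critical values on each stratum. Choose $I'\subset I$ avoiding their real parts.

Over $\mathcal U=I'+i\mathbb R$, the projection is proper and is a submersion on each stratum. The strip $\mathcal U$ is semialgebraically diffeomorphic to $\mathbb R^2$, so (F2) applies. Shrink $I'$ further so that Hardt's theorem applies to $A$ and $\mathcal D\cap(\mathbb B\times I')$. Fix $s_0\in I'$.

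We obtain families of homeomorphisms
$$\Phi_s:X\to X\quad(s\in\mathcal U),\qquad \Psi_s:\mathbb B\to\mathbb B\quad(s\in I').$$
Both are the identity at $s_0$. These families and their inverses are jointly continuous and semialgebraic. They satisfy
$$\Phi_s(\mathcal D_{s_0})=\mathcal D_s,\qquad \Psi_s(A_{s_0})=A_s,\qquad \Psi_s(\mathcal D_{s_0}\cap\mathbb B)=\mathcal D_s\cap\mathbb B .$$

The set $A_{s_0}\setminus\mathcal D_{s_0}$ is open and relatively compact in $\mathbb B$, and its frontier lies in $\mathcal D_{s_0}$. Triangulate its closure compatibly with $\mathcal D_{s_0}$, and let $c$ be the sum of the positively oriented $K$-simplices. Then $\partial c$ is supported in $\mathcal D_{s_0}$. Define
$$W(s)=\int_{\Phi_s c}\omega\qquad(s\in\mathcal U).$$

**Step 3 (Real parameters).** Fix $s\in I'$. As $t$ runs from $s_0$ to $s$, the maps $\Phi_s\Phi_t^{-1}\Psi_t$ form a semialgebraic homotopy from $\Phi_s|_{\mathbb B}$ to $\Psi_s$. Throughout the homotopy, $\partial c$ is mapped into $\mathcal D_s$.

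The form $\omega$ is closed and vanishes on chains in $\mathcal D_s$. Hence (F3) gives $W(s)=\int_{\Psi_sc}\omega$. The homeomorphism $\Psi_s$ is isotopic to the identity, so it preserves orientation. The last integral therefore equals $\lambda(A_s)$, which proves (a).

**Step 4 (Cauchy's identity).** Consider the map $(s,x)\mapsto(\Phi_s(x),s)$ on $R\times c$. The form $\varphi(s)\,ds\wedge\omega$ is holomorphic of top degree on $X\times\mathbb C$, so it is closed. Its integral over the image of $\partial(R\times c)$ is therefore zero.

The part $R\times\partial c$ maps into $\mathcal D$, which has complex dimension at most $K$, and contributes nothing. By Fubini's theorem, the part $\partial R\times c$ contributes $\oint_{\partial R}\varphi W\,ds$. This proves (b). The same use of (F3) and Fubini shows that $W$ is integrable on segments.

**Step 5 (Growth).** Fix $a\in I'$. Let $M(\tau)$ be the maximum of all $|z_j|$ and $|z_j|^{-1}$ on the compact support of $\Phi_{a+i\tau}c$. This is a finite semialgebraic function, so $\log M(\tau)=O(\log\tau)$ by (F1).

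Substitute $dz_j/z_j=d\log|z_j|+i\,d\arg z_j$. This writes $\omega$ as a sum of $2^K$ forms $dy_1\wedge\dots\wedge dy_K$ with coefficients of modulus one. Each $y_j$ is either $\log|z_j|$ or $\arg z_j\in\mathbb R/2\pi\mathbb Z$.

Fix one such form and one simplex of $c$, and consider $y=(y_1,\dots,y_K)\circ\Phi_{a+i\tau}$ on that simplex. Its fibers are those of the semialgebraic map with coordinates $|z_j|$ or $z_j/|z_j|$. A point where the Jacobian of $y$ is nonzero is isolated in its fiber. By (F1), each fiber has at most $N$ such points, with $N$ independent of $\tau$.

The area formula bounds the integral of the absolute Jacobian by
$$N\max\{2\pi,\,2\log M(\tau)\}^K .$$
Summing over the forms and the simplices proves (c). ∎

**Proof of Theorem 3.3.** Each integrand $\phi(F(z),s)w(z)$ is simple and vanishes outside a compact set of $z$. Thus $v(s)$ is a finite linear combination of functions $\lambda(A_s)$ as in Lemma A.1. Apply the lemma to each in turn, shrinking the interval each time. The corresponding linear combination $W$ satisfies (b) and (c), and equals $v$ on an interval $I'$.

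Take $a<b$ in $I'$ and $T>0$, and put $R=[a,b]+i[0,T]$. The function $W-v$ vanishes on the bottom side of $R$. The other three sides form a Jordan arc $\Gamma$. By (b) and Cauchy's theorem,
$$\int_\Gamma\varphi\,(W-v)\,ds=0\qquad\text{for every polynomial }\varphi .$$
By (F4), $W=v$ almost everywhere on $\Gamma$. Since $T$ is arbitrary, $v(a+i\tau)=W(a+i\tau)$ for almost every $\tau>0$. Property (c) and the continuity of $v$ finish the proof. ∎

### A.3 Proofs of the classification

**Proof of Lemma 2.3.** The support of every block contains $\mathrm{Id}$. Hence the support of each block lies in the support of the convolution. A shear block other than $\delta_{\mathrm{Id}}$ generates an unbounded group, which proves part 1.

For part 2, condition on which blocks are applied and on all discrete choices. This gives finitely many products of fixed matrices and independent factors $e^{aJ}$.

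For a rotation, $e^{aJ}$ is a Laurent polynomial in $z=e^{ia}$, and $z$ has a step-function density on $\mathbb T$. For a scaling, it is a Laurent polynomial in $r=e^a$, and $r$ has constant density on a compact interval with respect to $dr/r$. Each product therefore has an angular law. Closure under mixtures and semialgebraic images is immediate. ∎

**Proof of Theorem 3.2.** The group $[H,H]$ is generated by the images of finitely many continuous homomorphisms from $S=SU(2)$, namely its root subgroups. It suffices to show, for each of them, that $\sigma$-almost every point of $O$ is fixed by $S$. The action of $S$ is polynomial, as is every finite-dimensional continuous representation of $SU(2)$.

An orbit of $S$ that is not a point has dimension $e\in\{2,3\}$. Let $M_e$ be the semialgebraic set of points whose orbit has dimension $e$. Suppose, for a contradiction, that $\sigma(O\cap M_e)>0$.

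Let $T\subset S$ be the diagonal circle if $e=2$, and the trivial group if $e=3$. Then $N=S/T$ is the $e$-dimensional sphere, with uniform probability measure $m$.

Every orbit in $M_e$ contains a nonempty compact set of $T$-fixed points. Select the lexicographically smallest one in each orbit. The selected points form a semialgebraic set $Z$, and $T$ has finite index in each of their stabilizers. Therefore
$$\psi:N\times Z\to M_e,\qquad\psi(uT,r)=ur$$
is continuous, semialgebraic, equivariant and surjective, with finite fibers. By (F1), the sizes of the fibers are bounded.

The open set $\psi^{-1}(O)$ is a countable union of products $C\times Z'$, where $C$ is an open spherical cap and $Z'$ is the intersection of $Z$ with an open ball. Fix one such product with $\sigma(\psi(C\times Z'))>0$. For semialgebraic $E\subset N$, define the simple function
$$\phi_E(y)=\#\big(\psi^{-1}(y)\cap(E\times Z')\big).$$
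Equivariance gives $\int_S\phi_E(uy)\,dU_S(u)=m(E)\,\phi_N(y)$. Since $\sigma$ is invariant,
$$\int\phi_E\,d\sigma=\kappa\, m(E),\qquad\text{where }\kappa=\int\phi_N\,d\sigma>0. \tag{1}$$

Choose coordinates centered at the cap $C$. For a small fixed $\varepsilon>0$ and $0<s<\varepsilon$, put
$$E_s=\begin{cases}\{\xi\in S^2:\ \xi_3>1-s\},&e=2,\\[2pt] \{\xi\in S^3\subset\mathbb C^2:\ |\xi_2|^2<s,\ |\arg\xi_1|<\varepsilon\},&e=3.\end{cases}$$
This is a semialgebraic family of subsets of $C$. Its measure is $s/2$ when $e=2$. When $e=3$ it is $\varepsilon s/\pi$, because $|\xi_2|^2$ is uniform on $[0,1]$ and independent of $\arg\xi_1$.

The function $(y,s)\mapsto\phi_{E_s}(y)$ is simple and vanishes for $y\notin O$. By (1), its integral against the angular measure is a nonconstant linear function of $s$. This contradicts Theorem 3.3. ∎

**Proof of Theorem 3.1.** Statement 1 implies statement 2.

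Assume statement 2. Every component of positive weight is supported in $G$, so $U_G$ is angular on $\mathbb R^{d\times d}$ by Lemma 2.3. Apply Theorem 3.2 with $H=G^0$ acting by left multiplication, $\sigma=U_G$, and $O=\mathbb R^{d\times d}$. An invertible matrix is fixed only by the identity, so $[G^0,G^0]$ is trivial.

Assume statement 3. Then $G^0$ is a product of $\dim G$ circles, and one full-turn rotation block for each circle gives $U_{G^0}$. Convolving with the uniform law on a set of coset representatives containing $\mathrm{Id}$ gives $U_G$. ∎

### A.4 Proofs of the TRM results

**Proof of Corollary 4.1.** If $\bar h_b$ is constant on the sphere, averaging over the sphere shows that the constant is $\int(t-b)_+\,d\mu(t)$. Here $\mu$ has density $c_d(1-t^2)^{(d-3)/2}$ on $(-1,1)$.

Fix a unit vector $x$, and let $\nu$ be the law of $\langle w,gx\rangle$. It is angular by Lemma 2.3. If the corollary fails, then
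$$\int(t-b)_+\,d\nu(t)=\int(t-b)_+\,d\mu(t)$$
for infinitely many $b\in(-1,1)$. By (F5), the equality holds on an open interval. Taking right derivatives on that interval gives
$$\nu((s,\infty))=v(s):=\tfrac12-c_d\int_0^s(1-t^2)^{(d-3)/2}\,dt .$$
The function $v$ is holomorphic on $|\operatorname{Re}s|<1$. On every vertical line in this strip, $|v(a+i\tau)|\sim c_d\,\tau^{d-2}/(d-2)$. This contradicts Theorem 3.3. ∎

**Proof of Corollary 4.2.** The parameter set is compact, $\theta\mapsto Q_\theta$ is weakly continuous, and relative entropy is weakly lower semicontinuous. The infimum is therefore attained. It is positive by Theorem 3.1. ∎

**Proof of Proposition 4.3.** Use full-turn blocks about unit axes $u_1,\dots,u_K$. In the representation of dimension $2\ell+1$, each block acts as the projection onto a unit zonal harmonic. Consecutive harmonics have inner product $P_\ell(u_j\cdot u_{j+1})$, where $P_\ell$ is the Legendre polynomial. The Fourier transform of the composition thus has trace norm $\prod_{j<K}|P_\ell(u_j\cdot u_{j+1})|$.

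Let $L=\lceil K/\log K\rceil$. For $j\le L$, take $u_j\cdot u_{j+1}$ to be a root of $P_j$. For $j>L$, take it to be zero. The Fourier transform then vanishes for $1\le\ell\le L$. Using $|P_\ell|\le1$ and $|P_\ell(0)|\le\ell^{-1/2}$, Fourier inversion gives
$$\|dQ_K/dU_{SO(3)}-1\|_\infty\le\sum_{\ell>L}(2\ell+1)\,\ell^{-(K-1-L)/2}\le K^{-(1/2-o(1))K}.\qquad∎$$

### A.5 Proof of the degree threshold (Theorem 5.1)

**Lemma A.2.** Only finitely many primes are invertible in a finitely generated subring $\mathcal R\subset\mathbb C$.

*Proof.* By the Nullstellensatz, $\mathcal R\otimes\mathbb Q$ maps onto a number field $E$. The image of $\mathcal R$ lies in $\mathcal O_E[1/N]$ for some positive integer $N$. Only primes dividing $N$ are invertible in that ring. ∎

**Step 1 (Haar moments).** For $U(d)$, let $V$ be the standard representation. For $SO(d)$, let $V$ be the spin representation of the double cover if $d$ is odd, and a half-spin representation if $d$ is even. Let $v\in V$ be a unit highest weight vector. The function
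$$f(g)=|\langle v,gv\rangle|^2$$
is well defined on $G$.

The vector $v^{\otimes n}$ generates an irreducible representation $V_n$. Schur orthogonality gives $\int f^n\,dU_G=1/\dim V_n$. By Weyl's dimension formula,
$$\dim V_n=\prod_{j=1}^{d-1}\frac{n+j}{j},\qquad \prod_{1\le i\le j\le m}\frac{n+d-i-j}{d-i-j},\qquad \prod_{1\le i<j\le m}\frac{n+d-i-j}{d-i-j}$$
for $U(d)$, $SO(2m+1)$ and $SO(2m)$ respectively.

In each case the factors have the form $(n+t)/t$ with $1\le t\le D^*$, and $t=D^*$ occurs. Consequently, for every prime $p>D^*$,
$$p\ \text{ divides }\ \dim V_{p-D^*}. \tag{2}$$

**Step 2 (Moments of a composition).** Let $Q$ be a finite convolution of blocks of degree $D<D^*$.

Up to a scalar of modulus one, an elementary rotation acts on $V$ as $P_0+e^{ia}P_1$, with complementary projections $P_0,P_1$. For $U(d)$ this is the definition. For $SO(d)$, it holds because the lift of a planar rotation has eigenvalues $e^{\pm ia/2}$ on spinors.

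Condition on the discrete choices and on the interval containing each angle. Then $\int f^n\,dQ$ is a finite sum of terms
$$c\int_{\prod_j[b_j,b_j']}F(a)^n\prod_jw_j(a_j)\,da. \tag{3}$$
Here $F$ is a trigonometric polynomial of degree at most one in each variable, and each $w_j$ has degree at most $D$. None of $c,F,w_j,b_j,b_j'$ depends on $n$.

Let $\mathcal R$ be the ring generated by the imaginary unit, the constants $c$, the Fourier coefficients of all $F$ and $w_j$, and the numbers $b$ and $e^{\pm ib}$ for all endpoints $b$. This ring is finitely generated.

Take $n=p-D^*$ for a prime $p>D^*$. The integrand in (3) then has degree at most $n+D\le p-1$ in each variable. The integral $\int_b^{b'}e^{ita}\,da$ lies in $\mathcal R$ for $t=0$, and in $t^{-1}\mathcal R$ for every nonzero integer $t$. Therefore
$$\int f^{p-D^*}\,dQ\in\mathcal R\big[1/(p-1)!\big]. \tag{4}$$

**Step 3 (Necessity).** Suppose that $Q=U_G$. Then (2) and (4) give $1/p\in\mathcal R[1/(p-1)!]$. So $p$ divides a power of $(p-1)!$ in $\mathcal R$. By Bézout's identity, $p$ is invertible in $\mathcal R$. This holds for every prime $p>D^*$, contradicting Lemma A.2.

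**Step 4 (Sufficiency).** We use the subgroup algorithm. If $H\subset G$ is closed and a law $\mu$ on $G$ projects to the invariant measure on $G/H$, then $\mu*U_H=U_G$. We argue by induction, starting from $U(1)$ and $SO(2)$, where a uniform angle suffices.

*Unitary groups.* Take $H=U(d-1)\times U(1)$. It acts transitively on each level set of $t=|x_d|^2$ in $G/H=\mathbb{CP}^{d-1}$. Under the invariant measure, $t$ has density $(d-1)(1-t)^{d-2}$ on $[0,1]$.

Let $P$ project onto the line through $e_{d-1}+e_d$. Then $|\langle e_d,e^{iaP}e_d\rangle|^2=(1+\cos a)/2$. Let $\mu$ be the law of $e^{iaP}$, where $a\in[0,\pi]$ has density proportional to
$$\sin a\,(1-\cos a)^{d-2}.$$
This gives $t$ the correct law, so $U_H*\mu*U_H=U_G$. The density has degree $d-1$. All projections used in the induction have rank one.

*Odd orthogonal groups.* Take $H=SO(d-1)$. Let $\mu$ be the law of the rotation in the plane of $e_{d-1}$ and $e_d$, with angle density proportional to $\sin^{d-2}a$ on $[0,\pi]$. Spherical coordinates give $U_H*\mu*U_H=U_G$. The degree is $d-2$.

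*Even orthogonal groups.* Let $d=2m\ge4$. The subgroup $U(m)$ acts transitively on the unit sphere of $\mathbb R^{2m}$, so
$$U_{SO(2m)}=U_{U(m)}*U_{SO(2m-1)}.$$
For $P$ of rank one, $e^{iaP}$ is a planar rotation of $\mathbb R^{2m}$. The two factors therefore use elementary rotations of degrees at most $m-1$ and $2m-3$. Both are at most $d-3$. ∎

**Proof of Corollary 5.2.** Let $d$ be the total dimension. By Step 4, a Haar gate on a tensor factor of dimension $k<d$ is a finite convolution of blocks $e^{ia(P\otimes\mathrm{Id})}$. These have degree at most $k-1<D^*(U(d))$. Steps 2 and 3 show that some moment of $f$ differs from its Haar value. Finally, $f$ does not depend on the global phase. ∎
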